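# Asymptotically Optimal Disjunct Matrices for Sparse Group Testing with Column Weight $o(d\log_d n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-disjunct matrix is a non-adaptive testing scheme that finds up to $d$ defectives among $n$ items without error. Inan, Kairouz and Özgür asked how many tests such a matrix needs when each item can be tested at most $w$ times. For $w=ld+1$ with $l\ge2$, their bounds differ by a power of $d$. A theorem of Frankl and Füredi gives the asymptotic answer when $d$ and $w$ are fixed, but it does not apply when either grows with $n$.

We show that for $d\ge 2$ and $d<w=o(d\log_d n)$ the minimum number of tests is $(1+o(1))(k!\,Pn)^{1/k}$, uniformly in $d$ and $w$. Here $k=\lceil w/d\rceil$, and $P$ is $\binom wk$ minus an Erdős matching number. The proof uses a recent theorem of Chi, Sun and Wang on the Erdős matching conjecture. The range is best possible: for every $c>0$, the formula fails along a sequence with $w\le c\,d\log_d n$. Without using that theorem, we determine the number of tests within an absolute constant factor when $d<w\le\frac16 d\log_d n$. We do the same when $w>d$ and $n\ge w^{k+1}$, where the construction is explicit. Both formulas extend to noisy test outcomes, with ranges that depend on the noise level.

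## I. Introduction

In group testing, at most $d$ out of $n$ items are defective, and a test on a pool of items reveals whether the pool contains a defective. The problem goes back to Dorfman's work on blood screening [1]. When all pools are chosen in advance and no error is allowed, the standard designs are the $d$-disjunct matrices of Kautz and Singleton [2]. For large $n$, the best such matrices have between $\Omega(d^2\log_d n)$ and $O(d^2\log n)$ tests [3], [4].

These designs test each item many times, which is a problem when samples are small or when each participation costs energy. Inan, Kairouz and Özgür [5] therefore limited each item to $w$ tests. For $w=ld+1$ with $l$ fixed, their main theorem states that the minimum number of tests $t^*$ satisfies
$$\Omega\big(d^{\frac2{l+1}}n^{\frac1{l+1}}\big)\le t^*\le (ld+1)\,n^{\frac1{l+1}},$$
where the upper bound needs $n^{1/(l+1)}$ to be a prime power that is at least $w$. They proved similar bounds for $(d,\nu)$-disjunct matrices, which detect $\nu$ wrong outcomes.

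We study all weights and noise levels together. Throughout, $d\ge2$, $\nu\ge0$, $n\ge2$ and $w\ge d+\nu+1$ are integers. (For smaller weights nothing beats individual testing [5].) We let $t^*$ be the least number of rows in a $(d,\nu)$-disjunct matrix with $n$ columns of weight at most $w$. Write
$$w=ld+\nu+1+r,\qquad 0\le r<d,$$
and put
$$k=l+1,\qquad m=kr+l,\qquad s=w-m=l(d-1-r)+\nu+1,\qquad D=w/k .$$
Let $\mathrm{ex}(w,k,r)$ be the largest size of a family of $k$-subsets of a $w$-set with no $r+1$ pairwise disjoint members. Define
$$P=\binom wk-\mathrm{ex}(w,k,r),\qquad T=(k!\,Pn)^{1/k},\qquad U=(s\,w^{l}n)^{1/k}.$$

Our main result, Theorem 4, says that for every $\epsilon>0$ there is a $K$, depending on $\epsilon$ alone, such that
$$(1-\epsilon)T\le t^*\le(1+\epsilon)T\qquad\text{whenever } n\ge D^{Kk}.$$
For $\nu=0$ we have $D\le d$ and $k\le 2w/d$. Hence $t^*\sim T$ whenever $w=o(d\log_d n)$. Theorem 3 shows that no fixed $K$ gives $t^*\sim T$, because at polynomial values of $n$ there are designs that beat the formula.

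The order of magnitude holds in a larger range. Theorem 2 gives $t^*=\Theta(U)$, with absolute constants, for $n\ge\min\{w^{k+1}/s,\,D^{3k}\}$. For example, if $\nu=0$, $w=2d$ and $n\ge8d^3$, then $\Theta(\sqrt{dn})$ tests are necessary and are achieved explicitly. The Kautz–Singleton construction uses about $d\sqrt n$.

### A. Comparison with Prior Work

| Source | Setting | Range | Result |
|---|---|---|---|
| Inan et al. [5] | $r=0$, any $\nu$, $l$ fixed | $n\ge w^k$ | between $\Omega(w^{2/k}n^{1/k})$ and $O(wn^{1/k})$ |
| Chin [8] | $r=\nu=0$, constant weight | $t>w+(d-1)(w-l)$ | $t\ge T$ |
| Frankl–Füredi [7] | any $r$, $\nu=0$, constant weight | $d,w$ fixed, $n\to\infty$ | $(1+o(1))T$ |
| Theorem 2 | any $d,\nu,w$ | $n\ge\min\{w^{k+1}/s,D^{3k}\}$ | $\Theta(U)$, absolute constants |
| Theorem 4 | any $d,\nu,w$ | $n\ge D^{K(\epsilon)k}$ | $(1\pm\epsilon)T$ |

*Table I. Bounds on the number of tests under a column weight constraint.*

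The closest results come from extremal set theory, where disjunct matrices are called cover-free families. Erdős, Frankl and Füredi [6] showed that a $d$-disjunct matrix with $t$ rows and constant weight $ld+1$ has $n\le\binom tk/\binom wk$ when $t$ is large. Chin [8] recently proved this under the explicit condition in Table I. This already removes the gap in $d$ from the noiseless theorem of [5], and we do not claim that case as new.

The quantity $T$ is due to Frankl and Füredi [7]. Their construction uses the Rödl nibble with $d$ and $w$ fixed. Its recent extensions to frameproof codes [13] and union-free hypergraphs [14] also keep these parameters fixed. Our contribution is to prove the formula when the parameters grow, and to show that our range cannot be relaxed. Work such as [12] allows a small probability of error and so concerns a different problem.

We use several known ideas. Private sets appear in [5], [6], and the random ordering argument is Lubell's [15]. Confining large intersections to a fixed part of each column comes from [7]; see also [14, Lemma 4.2]. Enlarging a small code by polynomial evaluation appears in Blackburn's work on frameproof codes [16]. Ericson and Zinoviev [17] built constant weight codes from algebraic geometry codes, and our row deletion step is an averaging argument of Bassalygo–Elias type. The design that beats $T$ is a polynomial version of the Chinese remainder sieve [18].

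### B. Paper Organization

Section II collects definitions and quoted results. Section III proves the lower bounds, then the order of $t^*$, and then its leading constant. Section IV treats decoding, and Section V lists open questions. Three proofs are deferred to the Appendix.

## II. Preliminaries

We write $[w]=\{1,\dots,w\}$ and $(w)_j=w(w-1)\cdots(w-j+1)$, and we put
$$q=n^{1/k},\qquad \bar w=((w)_k)^{1/k},\qquad \mu=P\Big/\binom wk .$$
Thus $T=\bar w(\mu n)^{1/k}$ and $U=w(sn/w)^{1/k}$. Since $w\ge2l+1$, we have $D\ge3/2$, $w>k$ and $w/2<w-l\le\bar w\le w$. We often use $k^{1/k}<3/2$.

We also use Bertrand's postulate, and the fact that $[x-x^{2/3},x]$ contains a prime for all large $x$ [21]. In particular, the least prime that is at least $x$ is $(1+o(1))x$.

### A. Non-adaptive Combinatorial Group Testing

Rows are tests and columns are items. We identify a column with its support. A matrix is *$(d,\nu)$-disjunct* if every column has more than $\nu$ elements outside the union of any $d$ or fewer other columns. It is *$d$-disjunct* if this holds with $\nu=0$.

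**Lemma 1.** *Suppose all columns have weight $w$ and any two meet in at most $k$ rows. Suppose also that for each column $A$, its intersections of size $k$ with other columns include no $r+1$ pairwise disjoint sets. Then the matrix is $(d,\nu)$-disjunct. The second hypothesis holds if these intersections all lie in one $m$-subset of $A$, which we call its core.*

*Proof.* Intersect $A$ with at most $d$ other columns. Among the intersections of size $k$, take a maximal pairwise disjoint subfamily. It has at most $r$ members, and each remaining intersection adds at most $l$ elements to its union. So at most $ld+r=w-\nu-1$ elements of $A$ are covered. The last sentence follows from $m<k(r+1)$. ∎

### B. Matchings and Packings

**Lemma 2.** *We have $s/w\le\mu\le ks/w$. Consequently,*
$$\frac U2\le\frac{\bar w}{w}U\le T\le\frac32U\qquad\text{and}\qquad T\ge\frac{wq}{3\sqrt D}.$$

*Proof.* The $k$-subsets of $[m]$ contain no $r+1$ disjoint sets, and a random $k$-subset of $[w]$ leaves $[m]$ with probability at most $ks/w$. This bounds $\mu$ from above.

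Let $h=\lfloor w/k\rfloor\ge r+1$. Among $h$ random pairwise disjoint $k$-sets, at most $r$ belong to a given extremal family. Hence $\mu\ge(h-r)/h\ge k(h-r)/w\ge s/w$, where the last step uses $w\le kh+l$.

The displayed bounds follow. For the last one, use $\mu\ge1/w$ and $w^{1/k}=(kD)^{1/k}\le\frac32\sqrt D$. ∎

**Proposition 1** (Frankl and Füredi [7]; see also [14, Section 2]). *Fix $w>k\ge2$ and a proper subfamily $\mathcal G$ of the $k$-subsets of $[w]$. As $t\to\infty$, there is a family of $(1-o(1))\binom tk/\big(\binom wk-|\mathcal G|\big)$ subsets of $[t]$ of size $w$ with the following property. Each member $A$ carries a copy $\mathcal G_A$ of $\mathcal G$, and distinct members satisfy $|A\cap B|\le k$, with $A\cap B\in\mathcal G_A$ in case of equality.*

**Proposition 2** (Erdős matching conjecture for large ground sets). *For each $k\ge2$, all sufficiently large $w$, and all $r\ge0$ with $k(r+1)\le w$,*
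$$\mathrm{ex}(w,k,r)=\max\Big\{\binom wk-\binom{w-r}k,\ \binom{k(r+1)-1}k\Big\}.$$

For $k=2$ this is due to Erdős and Gallai [11]. For $k\ge3$ and $r\ge r_0(k)$ it is Theorem 1.4 of the preprint of Chi, Sun and Wang [9]. The finitely many smaller $r$ are covered by Erdős [10]. We use Proposition 2 only in Theorem 3 and, through it, in Theorem 4.

For fixed $k$ we have $w-r\ge w/2$ and $w^k-m^k\ge sw^{k-1}$, while $(w)_k-(m)_k=w^k-m^k+O_k(sw^{k-2})$. So Proposition 2 gives, uniformly in $r$,
$$k!\,P\sim\min\{(w-r)^k,\ w^k-m^k\}\qquad(k\text{ fixed},\ w\to\infty).\tag{1}$$

### C. Disjunct Matrices via Error Correcting Codes

The *Kautz–Singleton matrix* of a code of length $W$ over $Q$ symbols has $WQ$ rows, indexed by pairs (position, symbol). The word $c$ gives the column $\{(i,c_i):i\in[W]\}$. If any two words agree in at most $l$ positions and $W\ge ld+\nu+1$, this matrix is $(d,\nu)$-disjunct.

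For a prime $p\ge W$, the Reed–Solomon code of dimension $k$ over $\mathbb F_p$ supplies $p^k$ such words. For longer codes we use the following standard consequence of the Tsfasman–Vlăduţ–Zink construction, proved in Appendix A.

**Lemma 3.** *For all sufficiently large real $x$ and all integers $2\le k\le W\le kx^{2/5}$, there is a code of length $W$ with at least $x^k$ words, any two of which agree in at most $k-1$ positions, over an alphabet of size at most $(1+o(1))x$. The $o(1)$ term depends only on $x$.*

## III. Main Results

### A. Lower Bounds

**Theorem 1.** *Let $t'=t^*+w$.*

1. *If $n\ge(2D)^k$, then $t'\ge k^{-2/k}\,T$.*
2. *If $r=0$ and $n\ge d^k$, then $t'\ge T=\bar w\,n^{1/k}$.*
3. *If $n\ge w^{kl}$, then $t'\ge T$.*
4. *If $k$ is fixed, $w\to\infty$ and $n\ge w^k$, then $(t')^k\ge T^k-o(w^k)\,n$.*

*Proof.* Take an optimal matrix, add $w$ rows, and use them to raise every column weight to exactly $w$. Adding rows preserves disjunctness.

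Call a subset of a column *private* if no other column contains it, and *shared* otherwise. Disjunctness gives the following for every column $A$.

> (★) No $d$ or fewer shared subsets of $A$ together contain $w-\nu=ld+r+1$ elements.

Order the $t'$ rows uniformly at random. Say that a column *wins* if some initial segment is a private subset of it. Initial segments are nested, so at most one column wins. Fix a column $A$ that wins with probability at most $1/n$.

Consider a uniformly random sequence of $k$ distinct elements of $A$. Let $x$ be the probability that its first $l$ elements form a private set. Let $y$ be the probability that all $k$ form a private set while the first $l$ do not. Put $z=t'/\bar w\ge1$. Since $(w)_l\ge\bar w^{\,l}$,
$$xz^{-l}+yz^{-k}\le x\frac{(w)_l}{(t')_l}+y\frac{(w)_k}{(t')_k}\le\frac1n.\tag{2}$$
If $\alpha x+\beta y\ge1$ for some $\alpha,\beta>0$, then (2) gives $n\le\max\{\alpha z^l,\beta z^k\}$. Also $(n/\alpha)^{1/l}\ge(n/\beta)^{1/k}$ when $n\ge\alpha^k/\beta^l$. Therefore
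$$\alpha x+\beta y\ge1\ \text{ and }\ n\ge\alpha^k/\beta^l\quad\Longrightarrow\quad t'\ge\bar w\,(n/\beta)^{1/k}.\tag{3}$$

*Part 1.* Order $A$ linearly. Let $X$ count its private intervals of length $l$. Let $Y$ count its private intervals of length $k$ whose first $l$ elements form a shared set. We claim that $X\ge1$ or $Y\ge s/l$.

Suppose $X=0$. Scan $A$ from the left for as long as at least $k$ elements remain. If the next $k$ elements form a shared set, cut them off. Otherwise cut off the next $l$. Say there are $a$ long cuts and $b$ short cuts, so that $Y\ge b$.

Every piece is shared. So is the remainder, since it lies in the last interval of length $l$. By (★) we first get $a+b\ge d$. We then get $a\le r$, since otherwise $d$ of the pieces would contain $ld+r+1$ elements. Hence $lb\ge w-l-kr=s$, which proves the claim.

Averaging $X+(l/s)Y\ge1$ over all orders gives $wx+(lw/s)y\ge1$. Take $\alpha=w$ and $\beta=lw/s$. Then
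$$\alpha^k/\beta^l\le w^k/l^l=D^k\,k(1+1/l)^l\le(2D)^k.$$
The last step is checked directly for $k=2,3$ and follows from $ek\le2^k$ for $k\ge4$. By Lemma 2, $1/\beta\ge\mu/k^2$, so (3) gives Part 1.

*Part 2.* Here $\mu=1$. Order $A$ at random, and split its first $ld+1$ elements into one interval of length $k$ and $d-1$ intervals of length $l$. One of them is private by (★). So $(x+y)+(d-1)x\ge1$, and (3) applies with $\alpha=d$ and $\beta=1$.

*Part 3.* If $A$ has a private $l$-set, then $x\ge w^{-l}$. Otherwise $A$ has no $r+1$ disjoint shared $k$-sets, since adding $d-r-1$ further disjoint $l$-sets would contradict (★). In that case $y\ge\mu$. So (3) applies with $\alpha=w^l$ and $\beta=1/\mu\ge1$.

Part 4 is proved in Appendix B. ∎

Part 3 is the counting argument of [6], [7] with an explicit range. Part 2 is a noisy counterpart of Chin's bound. Since $\bar w\ge(1-1/d)w$, it shows that $t^*\ge(1-1/d-1/q)\,wq$ throughout the range of the construction in [5].

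### B. The Order of the Number of Tests

When $s$ is much smaller than $w$, the Kautz–Singleton matrix can be far from optimal. We improve it by using several cosets of a Reed–Solomon code. The cosets share their tests in $m$ positions and have separate tests in the other $s$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that*
$$cU\le t^*\le CU\qquad\text{whenever } n\ge\min\{w^{k+1}/s,\ D^{3k}\}.$$
*If $n\ge w^{k+1}/s$ and $p$ is the least prime with $p\ge k^{1/k}U/w$, then an explicit matrix gives*
$$t^*\le(1+1/k)\,wp\le5U.\tag{4}$$

*Proof.* For the lower bound, note that either hypothesis implies $n\ge(2D)^k$. Theorem 1 then gives $t^*\ge T/3-w$. If $T\ge6w$, this is at least $T/6$. If $T<6w$, then Lemma 2 and $q\ge2D$ give $D<81$. As the columns are distinct,
$$t^*\ge\log_2n\ge k>w/81>T/486 .$$
In both cases $t^*=\Omega(U)$ by Lemma 2.

For the upper bound, suppose first that $n\ge w^{k+1}/s$, so that $p\ge w$. Let $R=\lceil w/(ks)\rceil\le w$. The columns are indexed by the polynomials
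$$f(Z)=aZ^k+g(Z)\in\mathbb F_p[Z],\qquad a\in\{0,\dots,R-1\},\quad\deg g\le l.$$
The column of $f$ is
$$\{(i,f(i)):1\le i\le m\}\ \cup\ \{(i,f(i),a):m<i\le w\},$$
and its core is the first of these two sets.

Two columns with the same $a$ meet in at most $l$ rows. Two columns with different values of $a$ meet in at most $k$ rows, all in the core. So Lemma 1 applies. There are $Rp^k\ge n$ columns and $p(m+sR)\le(1+1/k)wp$ rows. Bertrand's postulate completes (4).

It remains to treat $D^{3k}\le n<w^{k+1}/s$. Here $D^3<w^{3/2}$, so $D<k$ and $w<k^2$. Apply Lemma 3 with $W=w$ and $x=\max\{q,x_0\}$, where $x_0$ is a large absolute constant. This is allowed because $D\le q^{1/3}$. The Kautz–Singleton matrix of this code has $O(wq)$ rows, and $wq\le w^{1/k}U\le3U$. ∎

For bounded $k$ and no noise, this covers every $n$.

**Corollary 1.** *For $\nu=0$ and all $n\ge2$, we have $t^*=\Theta(\min\{n,\ d^2+U\})$, with constants depending only on $k$.*

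*Proof.* If $n\ge w^{k+1}/s$, then $U\ge w^2\ge d^2$, and the claim follows from Theorem 2 and $t^*\le n$. Otherwise $U\le w^2\le k^2d^2$. Applying (4) with $\lceil w^{k+1}/s\rceil$ columns gives $t^*\le\min\{n,10w^2\}$. The matching bound is the classical inequality $t^*\ge\min\{n,\binom{d+2}2\}$ [3], [5, Proposition 1]. ∎

### C. The Leading Constant for Fixed $k$

The first term in (1) is attained by a Kautz–Singleton matrix of weight $w-r$. To attain the second, we first build a small design in which cores may coincide, and then separate equal cores with polynomials. The small design is constructed in Appendix C.

**Lemma 4.** *Fix $k\ge2$, let $w\to\infty$, and let $k-1\le m<w$. There is a set of $v\le w^{k+5}$ points and a family of $b$ blocks of size $w$ on it, each with a distinguished $m$-subset called its core, such that*
$$(1-o(1))\frac{v^k}{w^k-m^k}\le b\le v^k,$$
*uniformly in $m$, and the following holds.*

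> (†) *Two distinct blocks with at least $k$ common points have the same core and meet exactly in it.*

**Theorem 3.** *Fix $k\ge2$ and let $w\to\infty$, with $d$ and $\nu$ varying arbitrarily. Then $t^*\sim T$ under either of these conditions:*

1. *$n\ge w^{7k^2}$;*
2. *$n\ge w^k$ and $(w-r)^k\le w^k-m^k$.*

*In the other direction, fix $k\ge9$ and put $j=\lfloor k/3\rfloor-1$. For $\nu=0$, $w=kd-1$ and $d\to\infty$, there are values $n\ge w^{jk}$ for which*
$$t^*\le\big((e/3)^{1/k}+o(1)\big)\,T.\tag{5}$$

*Proof.* Under either condition, $w=o(T)$ by Lemma 2. Under condition 1, the lower bound is Part 3 of Theorem 1. Under condition 2 it follows from Part 4, because (1) gives $T^k\sim(w-r)^kn\ge(w/2)^kn$.

For the upper bound, take the Reed–Solomon code of length $w-r$ and dimension $k$ over the least prime that is at least $q\ge w$. This gives $t^*\le(1+o(1))(w-r)q$ under either condition. By (1), it remains to show that condition 1 implies
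$$t^*\le(1+o(1))\big((w^k-m^k)\,n\big)^{1/k}.\tag{6}$$

Take the design of Lemma 4, and let $p$ be the least prime with $p\ge(n/b)^{1/k}$. Since $n\ge w^{2k(k+5)}\ge v^{2k}$, we have $p\ge v$. So we may regard the points as distinct elements of $\mathbb F_p$.

In each block $B$, choose a point $a_B$ outside the core. For each $B$ and each $g\in\mathbb F_p[Z]$ of degree at most $l$, form the column
$$\{(u,\ a_Bu^k+g(u)):u\in B\}.$$
Its core consists of the pairs with $u$ in the core of $B$.

Consider two columns, coming from blocks $B$ and $B'$. If $B=B'$ or $|B\cap B'|\le l$, they meet in at most $l$ rows. Otherwise (†) shows that $a_B\ne a_{B'}$ and that the columns meet only in their cores. Their polynomials then differ by a polynomial of degree exactly $k$, so they meet in at most $k$ rows. Lemma 1 applies. There are $bp^k\ge n$ columns and $vp$ rows, which proves (6).

We now prove (5). Here $j\ge2$, $r=d-2$ and $s=k$, so (1) gives $T^k/n\sim k^2w^l$.

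Choose a prime $p\sim w/(l(j+1))$. For fixed $i$, there are $(1+o(1))p^i/i$ monic irreducible polynomials of degree $i$ over $\mathbb F_p$. For large $d$ we may therefore choose $w$ distinct ones, say $h_1,\dots,h_w$, of which $j+1$ have degree $j+1$ and the rest have degree $j$. Their degrees sum to $jw+j+1=jkd+1$.

To each polynomial $f$ of degree at most $jk$, assign the column $\{(i,\ f\bmod h_i):i\in[w]\}$. If the columns of $f_1,\dots,f_d\ne f$ covered that of $f$, then $\prod_i h_i$ would divide $(f-f_1)\cdots(f-f_d)$. This is impossible, as the latter is nonzero of degree at most $jkd$.

So the matrix is $d$-disjunct. It has $n=p^{jk+1}$ columns, which exceeds $w^{jk}$ for large $d$. Its number of rows is
$$t=(w-j-1)p^j+(j+1)p^{j+1}\sim(k/l)\,wp^j .$$
Therefore
$$\frac{t^k}n\sim\frac{(k/l)^kw^k}{p}\sim k(j+1)\Big(1+\frac1l\Big)^lw^l\le\frac e3\,k^2w^l.\qquad∎$$

Thus the exponent $\gamma$ for which $n\ge w^\gamma$ guarantees the Frankl–Füredi formula has order exactly $k^2$. Under condition 2, the last $r$ units of weight bring no first-order gain, and the construction of [5] with weight $w-r$ remains asymptotically optimal.

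### D. The Leading Constant in General

If $D$ is bounded and $k$ grows, then $w/\bar w$ stays away from $1$, and a Kautz–Singleton matrix of weight $w$ loses a constant factor. We recover this factor by starting from a much longer code and deleting most of the rows.

**Theorem 4.** *For every $\epsilon>0$ there is a $K$ such that, for all $d\ge2$, $\nu\ge0$, $w\ge d+\nu+1$ and $n\ge D^{Kk}$,*
$$(1-\epsilon)\,T\le t^*\le(1+\epsilon)\,T.$$
*In particular, $t^*\sim T$ when $\nu=0$ and $d<w=o(d\log_d n)$. For every $c>0$, this conclusion fails along some sequence with $\nu=0$, $d\to\infty$ and $d<w\le c\,d\log_d n$.*

*Proof.* The last sentence follows from (5) with $j\ge1/c$, since there $d\log_d n\ge jkd\ge jw$.

For the first statement, it suffices to prove $t^*\sim T$ along every sequence of parameters with $n\ge D^{Kk}$ and $K\to\infty$. Along such a sequence $q/\sqrt D\to\infty$, so $w=o(T)$ by Lemma 2. By passing to subsequences, we may assume that one of four cases holds.

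*Case 1: $d$, $\nu$ and $w$ are constant.* Part 3 of Theorem 1 gives the lower bound. For the upper bound, apply Proposition 1 to a family $\mathcal G$ attaining $\mathrm{ex}(w,k,r)$. By Lemma 1, the resulting $(1-o(1))t^k/(k!P)$ columns form a $(d,\nu)$-disjunct matrix.

*Case 2: $k$ is constant and $w\to\infty$.* Eventually $n\ge w^{7k^2}$, so Theorem 3 applies.

In the other two cases $k\to\infty$, so Part 1 of Theorem 1 gives $t^*\ge(1-o(1))T$. Only the upper bound remains.

*Case 3: $k\to\infty$ and $D>k$.* Here $w<D^2$, so $n\ge D^{3k}\ge w^{k+1}$. Then (4) gives $t^*\le(1+o(1))U$. Since $\bar w\ge(1-1/D)w$, Lemma 2 gives $U\le(1+o(1))T$.

*Case 4: $k\to\infty$ and $D\le k$.* Here $\mu\ge1/w\ge k^{-2}$, so $T\sim\bar wq$. Put
$$H=\min\{k,\lfloor q^{1/15}\rfloor\},\qquad W=Hw,\qquad\theta=\frac{w-k}{W-k},\qquad x=\frac{W^{1/k}\,\bar w\,q}{w-k}.$$
Then $H\to\infty$, $W\le k^3$ and $x\ge q$. Since $D\le q^{1/3}$, we also have $W/k=HD\le x^{2/5}$. Lemma 3 gives a code of length $W$ with at least $x^k$ words over $Q\le(1+o(1))x$ symbols. Take its Kautz–Singleton matrix.

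Independently for each position, keep a uniformly random set of $\lceil\theta Q\rceil$ of the $Q$ rows. A given column keeps each of its $W$ elements independently, with probability at least $\theta$. So it keeps at least $w$ elements with probability at least
$$\Pr[\mathrm{Bin}(W,\theta)=w]=\frac{(W)_k\,\theta^k}{(w)_k}\,\Pr[\mathrm{Bin}(W-k,\theta)=w-k]\ge\frac{(w-k)^k}{\bar w^{\,k}\,W}.$$
The inequality uses $(W)_k\ge(W-k)^k$ and the fact that the integer mean $w-k$ is a most likely value of $\mathrm{Bin}(W-k,\theta)$.

By the choice of $x$, some outcome leaves at least $n$ columns of weight at least $w$. Trim these to weight exactly $w$. Any two meet in at most $l$ rows, so they form a $(d,\nu)$-disjunct matrix. Its number of rows is at most
$$W\theta Q+W\le(1+o(1))\frac W{W-k}\,W^{1/k}\,\bar wq+Hw=(1+o(1))\,\bar wq.\qquad∎$$

## IV. Encoding & Decoding

Several constructions behind Theorems 3 and 4 use randomness. The construction in (4) does not, and it keeps the fast decoding that [5] obtained for Kautz–Singleton matrices.

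**Proposition 3.** *Let $\nu=0$ and $n\ge w^{k+1}/s$, and let $t$ be the number of rows of the matrix in (4). The support of any column can be computed in time $\mathrm{poly}(w,\log n)$. The defectives can be found in randomized time $O(t)+\mathrm{poly}(w,\log n)$.*

*Proof.* A column is given by $w$ polynomial evaluations. To decode, first list the positive rows, of which there are at most $dw$. For each of the $R\le w$ values of $a$, replace each positive row of the form $(i,y)$ or $(i,y,a)$ by the point $(i,\ y-ai^k)$.

The column of $aZ^k+g$ is covered by the outcome exactly when the graph of $g$ contains $w$ of these points. Since $w>ld$, we have $w>\sqrt{l\cdot dw}$. So the Guruswami–Sudan algorithm [22] lists all such $g$ in polynomial time. By disjunctness, the covered columns are exactly the defectives. ∎

## V. Conclusion & Discussion

We determined the order of the number of tests in a sparse disjunct matrix for $n\ge\min\{w^{k+1}/s,D^{3k}\}$, and its leading constant when $\log n/(k\log D)\to\infty$.

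Two questions remain. First, for fixed $k$ and polynomial $n$, the bound (5) shows that the leading constant can depend on $\log n/\log w$. We do not know this dependence. Second, for $\nu=0$ and large $k$, we do not determine the order of $t^*$ when $n^{1/k}$ is below both $w$ and $D^3$. This range includes the classical gap between $d^2\log_d n$ and $d^2\log n$.

## Appendix

### A. Proof of Lemma 3

If $W\le x$, use a Reed–Solomon code over the least prime that is at least $x$. So assume $W>x$.

We use the following fact [19], [20]. For distinct primes $p,N\ge5$, the reduction of the modular curve $X_0(N)$ modulo $p$ is a smooth, projective, geometrically irreducible curve of genus $g\le(N+1)/12$. It has at least $(p-1)(N+1)/12$ points over $\mathbb F_{p^2}$.

Put $\gamma=x^{-1/20}$, and let $p$ be the least prime with $p^2\ge x^{1+\gamma}$. Then $p^2=(1+o(1))x$. Put $y=12(W+1)/(p-1)$, which is large. The interval $(y,4y]$ contains at least two primes, so it contains a prime $N\ne p$. The curve then has at least $W+1$ points over $\mathbb F_{p^2}$, and
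$$g\le\frac{5(W+1)}{p-1}=O(kx^{-1/10}).$$

Fix one of these points. Consider the functions that have a pole of order at most $k-1$ there and no other pole, and evaluate them at $W$ other points. By the Riemann–Roch theorem they form a space of dimension at least $k-g$. A nonzero one has at most $k-1$ zeros. So distinct functions give distinct words that agree in at most $k-1$ positions. For large $x$, the number of words is at least
$$p^{2(k-g)}\ge x^{k(1+\gamma)(1-O(x^{-1/10}))}\ge x^k.\qquad∎$$

### B. Proof of Part 4 of Theorem 1

Keep $A,x,y,z$ from the proof of Theorem 1. Since $T\le wq$, we may assume $t'<wq$. As $q\ge w$, this gives $t'<q^2\le n$. Thus $A$ has no private singleton, because otherwise it would win with probability at least $1/t'>1/n$.

Also $z\le2q$, so (2) gives $x\le z^l/n\le2^l/w$. Hence $A$ has at most $2^lw^{l-1}/l!$ private $l$-sets. Put $u=\lceil2w^{1-1/l}\rceil+l=o(w)$. Then $\binom ul>2^lw^{l-1}/l!$, so any $u$ elements of $A$ contain a shared $l$-set.

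We claim that $A$ has at most $r+lu$ pairwise disjoint shared $k$-sets. Suppose it has $a=r+1+lu$ of them. Remove shared $l$-sets from the rest of $A$ until fewer than $u$ elements remain, and split those into singletons. This partitions $A$ into shared sets, so by (★) there are more than $d$ parts.

Take the first $d$ parts in the order in which they were formed. If $a\ge d$, they contain $kd\ge ld+r+1$ elements. If $a<d$, they contain at least $ld+a-(l-1)u\ge ld+r+1$ elements. Both contradict (★), which proves the claim.

Now take a largest family of pairwise disjoint shared $k$-sets. Delete from $A$ the elements of $lu$ of its members, or of all of them if there are fewer. The shared $k$-sets that avoid the deleted elements include no $r+1$ disjoint sets. So $A$ has at most $\mathrm{ex}(w,k,r)+klu\binom{w-1}{k-1}$ shared $k$-sets, and
$$x+y\ge\mu-k^2lu/w=\mu-o(1).$$
Since $z\ge1$, inequality (2) gives $z^k\ge(x+y)n$. Multiplying by $\bar w^{\,k}$ finishes the proof. ∎

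### C. Proof of Lemma 4

We build designs on ground sets whose sizes decrease geometrically. Each one is then placed inside the part of the previous ground set that holds the cores.

*The field sizes.* Put $\rho=m/w\le1-1/w$, and let $L$ be the largest integer with $\rho^L\ge1/w$. Then $L\le w\ln w$. Choose a prime $p_0\in[w^{k+3},2w^{k+3}]$. For $0\le i<L$, let $p_{i+1}$ be the largest prime not exceeding $\rho p_i$.

Put $\delta=2w^{-4/3}$, so that $L\delta=o(1)$. For large $w$ and all $i\le L$,
$$p_i\ge(1-\delta)^i\rho^ip_0\ge w^{k+2}/2.\tag{7}$$
Indeed, if the first inequality holds for some $i<L$, then $\rho p_i\ge(1-L\delta)p_0/w\ge w^4/2$. The prime gap bound then gives $p_{i+1}\ge(1-\delta)\rho p_i$.

*One level.* Fix $i\le L$ and work over $\mathbb F=\mathbb F_{p_i}$. For $j\le m$, put
$$u_j=(1,j,\dots,j^{k-2},0)\in\mathbb F^k .$$
For $j=m+1,\dots,w$ in turn, choose $u_j$ outside the span of every $l$ earlier vectors. This is possible because $\binom wl p_i^{\,l}<p_i^k$. Any $l$ of $u_1,\dots,u_m$ are independent, by the Vandermonde determinant. It follows that any $k$ of the $w$ vectors form a basis, unless all $k$ have index at most $m$.

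Let $V_i=[w]\times\mathbb F$ and $C_i=[m]\times\mathbb F$. For $\xi\in\mathbb F^k$, define the block
$$B_\xi=\{(j,\langle\xi,u_j\rangle):j\in[w]\},$$
with core $B_\xi\cap C_i$. There are $p_i^k$ blocks and $p_i^{\,l}$ distinct cores.

Suppose $\xi\ne\xi'$ and their blocks agree at $k$ or more indices. All these indices are at most $m$, since otherwise $\xi-\xi'$ would be orthogonal to a basis. So $\xi$ and $\xi'$ agree in their first $l$ coordinates, and the cores are equal. Thus (†) holds within a level.

*Combining the levels.* We have $|V_{i+1}|\le|C_i|$. Choose independent uniformly random injections $V_{i+1}\to C_i$, and use them to regard all blocks as subsets of $V_0$. This set has $v=wp_0\le w^{k+5}$ points.

For $i<i'$, a block of level $i'$ is a uniformly random $w$-subset of $C_i$. In particular, it meets each block of level $i$ only inside that block's core. The probability that it shares $k$ points with some core of level $i$ is at most
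$$p_i^{\,l}\binom mk\frac{\binom wk}{\binom{mp_i}k}\le\frac{w^k}{p_i}\le\frac2{w^2}.$$

Delete every block that shares $k$ points with any of the original cores of an earlier level. Each block is deleted with probability at most $2L/w^2=o(1)$, so some outcome keeps a $1-o(1)$ fraction of all blocks. Surviving blocks from different levels meet in at most $l$ points. Hence they are distinct, and (†) holds for the whole family.

Finally, (7) and $\rho^{L+1}<1/w$ give
$$b\ge(1-o(1))\sum_{i=0}^Lp_i^k\ge(1-o(1))\frac{p_0^k}{1-\rho^k}=(1-o(1))\frac{v^k}{w^k-m^k},$$
and $b\le(L+1)p_0^k\le v^k$. ∎
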